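\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[margin=0.9in]{geometry}
\usepackage[title]{appendix}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem*{theorem*}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{Assumptions}{Assumptions}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Diag}{Diag}
\newcommand{\one}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\giant}{C^{\mathrm{giant}}}
\newcommand{\core}{C^{\mathrm{core}}}

\title{Cut improvement and local clustering at the sharp Kesten--Stigum threshold in an arbitrary background}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study local clustering when only the target cluster is random. A set of $k$ vertices carries an Erd\H{o}s--R\'enyi graph of constant average degree $a$, and all other edges are chosen arbitrarily but independently of it. Suppose that neighborhoods of the cluster's vertices grow at exponential rate at most $d$. We prove that whenever $a^2>d$, one seed vertex suffices to find $O(k)$ vertices containing almost all of the cluster's giant component. The run time is polynomial in $k$, whatever the size of the graph. If the background rarely joins two cluster vertices by a short path, a second seed yields the $2$-core of the cluster up to an arbitrarily small fraction of errors. The condition $a^2>d$ is exactly the Kesten--Stigum bound, the conjectured computational threshold for a purely random background. The main tool is a cut improvement algorithm, {\tt LinkPursuit}, which shrinks a cut that is too large by a factor $r$ to one that is too large by a factor $\mathrm{polylog}(r)$.
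\end{abstract}

\section{Introduction}

In the analysis of a large network one often wants a single cluster, namely the one containing some vertex of interest. It may be reasonable to model the inside of this cluster as a random graph. It is much less reasonable to model the whole network. The remaining edges, which we call the {\em background}, may contain geometric structure, overlapping groups, and other clusters at every scale. They may also account for most of the edges at each vertex of the target. How weak can a cluster be and still be found efficiently, when the background is unknown? Existing guarantees are of three kinds.

\begin{enumerate}
\item {\em Conductance guarantees} \cite{ACL06,ZLM13,W17} allow any background, but require most edges at the cluster to stay inside it.
\item {\em Guarantees for dense clusters} \cite{AGSS12,HFM21} allow most edges to leave, but require internal degrees of order at least $\sqrt{k}$ in a cluster of $k$ vertices.
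\item {\em Block model guarantees} \cite{M14,MNS18,BLM18,AS18,CMSW25} reach constant degrees and a precise threshold, but require the entire graph to follow the model. When there are many clusters, each of internal degree $a$ and total degree $d$, the threshold is the Kesten--Stigum bound $a^2>d$.
\end{enumerate}

Lai and Mckenzie \cite{LM20} proposed to approach local clustering by finding a rough cut and then improving it through sparse recovery. Their analysis requires every vertex to lie in a well-behaved cluster, and the ratio of external to internal degree to tend to zero. They point out that other models leave the complement of the cluster unrestricted. We show that a rough cut followed by a suitable sparse recovery step attains the threshold of the third kind of guarantee with an unrestricted background. The following is a special case.

\begin{theorem*}
Fix $\delta>0$ and $1<d<a^2$. Let $G$ have independent edges with arbitrary unknown probabilities, $0$ and $1$ included, and let every expected degree be at most $d$. Suppose that all pairs in some set $C$ of $k$ vertices have probability at least $a/k$, so that $G$ contains an Erd\H{o}s--R\'enyi graph of average degree $a$ on $C$. Given a random vertex of the giant component of that graph, an algorithm running in time $k^{O(1)}$ returns $O(k)$ vertices. For large $k$, with probability at least $1-\delta$, they include all but $\delta k$ vertices of that component.
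\end{theorem*}

Thus no background forces the threshold above the one conjectured for a purely random background. The difficulty is that the background may have very many eigenvalues as large as that of the cluster, so the cluster need not stand out in any spectrum. Our approach is to predict edges. A convex program links each vertex to a limited number of others, and tries to link the ends of each edge in a small sample. It succeeds for many of the sampled edges of $C$, and its solution barely depends on any one edge. Since these edges are random pairs in $C$, it must link many of {\em all} pairs in $C$.

In \S\ref{sec:prelim} we fix notation and state the model. The convex program, {\tt LinkPursuit}, is analyzed in \S\ref{sec:link}. It takes as input a matrix built by {\tt PathFilter} in \S\ref{sec:filter}, the only place where $a^2>d$ is used. Our main result, Theorem \ref{thm:main}, is proved in \S\ref{sec:local}. In \S\ref{sec:core} we remove the false positives and recover the $2$-core. We bound the run time in \S\ref{sec:time} and discuss earlier work in \S\ref{sec:lit}. In \S\ref{sec:models} we verify the assumptions for several models and explain in what sense the threshold is sharp.

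\section{Preliminaries}\label{sec:prelim}

\subsection{Graph Notation and Definitions}

Graphs are finite, simple and undirected. Paths do not repeat vertices, and the length of a path is its number of edges. For a graph $F$ and a vertex or vertex set $S$, the set of vertices within distance $t$ of $S$ is $B_F(S,t)$. The {\em $2$-core} of a graph is its largest subgraph of minimum degree at least two. We write $\one_S$ for the indicator vector of $S$, and $\one_u$ when $S=\{u\}$. The norm $\|\cdot\|$ is the Euclidean or operator norm. The diagonal part of a matrix $Y$ is $\Diag(Y)$. By Cauchy--Schwarz,
\begin{equation}\label{eq:sparse}
ff^\top\preceq \kappa\,\Diag(ff^\top)\quad\text{whenever $f$ has at most $\kappa$ non-zero entries.}
\end{equation}
Asymptotics are as $k\to\infty$, and ``a.a.s.'' means with probability $1-o(1)$.

\subsection{Sparse Random Graphs}

Fix $a>1$ and let $R\sim\mathrm{ER}(k,a/k)$ be an Erd\H{o}s--R\'enyi graph. Let $\giant$ be the vertex set of its largest component, and $\core$ the vertex set of the $2$-core of that component. Let $\theta=\theta(a)$ be the positive root of $1-\theta=e^{-a\theta}$. We use the following known facts. Part (1) is classical \cite{JLR00}. Part (2) follows from the description of the giant component in \cite{DLP14} and the subcriticality of its complement. Parts (3) and (4) are from \cite{BJR07} and \cite{BKW14} respectively.

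\begin{theorem}\label{thm:ER}
Each of the following holds a.a.s.
\begin{enumerate}
\item $|\giant|=(\theta+o(1))k$, and all other components have size $O(\log k)$. For fixed $\ell$ there are $(1+o(1))a^\ell k$ directed paths of length $\ell$, and only $o(k)$ vertices lie within distance $\ell$ of a cycle of length at most $2\ell$.
\item Given $\delta>0$, for a large enough constant $t_0$: at most $\delta k$ vertices outside $\core$ are midpoints of paths of length $2t_0$, and at most $\delta k$ vertices lie on paths of $t_0$ vertices that all have degree two in $R[\core]$.
\item Given $\delta>0$, for a small enough constant $\delta'>0$: deleting any $\delta'k$ vertices and any $\delta'k$ edges leaves a component with at least $(\theta-\delta)k$ vertices.
\item For a constant $\alpha>0$, the giant component has a subgraph $B$ of conductance at least $\alpha$ with the following properties. For every $l$, at most $ake^{-\alpha l}$ components of $R[\giant\setminus V(B)]$ have $l$ or more vertices. Each vertex of $B$ is adjacent to at most $1/\alpha$ components of $R[\giant\setminus V(B)]$.
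\end{enumerate}
\end{theorem}

\begin{lemma}\label{lem:growth}
There is a constant $c_1=c_1(a)$ such that a.a.s., for all $0<\rho\le 1/2$, any two subsets of $\giant$ of size at least $\rho k$ are within distance $c_1\log(1/\rho)$ in $R$.
\end{lemma}

\begin{proof}
Let $S$ be such a set and use part (4). For some $l=O(\log(1/\rho))$, the components with $l$ or more vertices contain at most $\rho k/2$ vertices in total. Hence $B_R(S,l)$ contains at least $\rho k/(2+2l/\alpha)$ vertices of $B$. Each further step multiplies their volume (sum of degrees) in $B$ by at least $1+\alpha$, until it exceeds half the volume of $B$. This takes $O(\log(1/\rho))$ steps. The same holds for the second set, so the two neighborhoods meet.
\end{proof}

\subsection{The Data Model}

We consider a sequence of random graphs $G$ on vertex sets $V\supset C$, with $|C|=k\to\infty$. There is no restriction on $n=|V|$. Algorithms access $G$ through adjacency lists.

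\begin{Assumptions}
There are constants $a>1$, $d,L\ge1$ and $D,g_0\ge2$ such that the following hold, where $u$ is a uniformly random vertex of $C$ independent of the graph.
\end{Assumptions}
\begin{enumerate}
\item[(A1)] $G=R\cup H$, where $R\sim \mathrm{ER}(k,a/k)$ has vertex set $C$, and the background $H$ is any graph on $V$, fixed or random, that is independent of $R$.
\item[(A2)] $\E|B_G(u,t)|\le D^t$ for all $t\ge0$.
\item[(A3)] Let $G^\flat$ be $G$ with all edges on cycles of length at most $g_0$ deleted. Then $\E|B_{G^\flat}(u,t)|\le Ld^t+o(1)$ for each fixed $t$, and $d<a^2$.
\item[(A4)] For each fixed $t$, a.a.s.\ $B_H(u,t)\cap C=\{u\}$.
\end{enumerate}

The background may depend on $C$, and includes all edges leaving $C$. The constant $D$ can be arbitrarily large. The threshold involves only $d$, to which edges on short cycles do not contribute. Assumption (A4) is not needed before \S\ref{sec:core}. Our algorithms are given $k$ and the constants above, and nothing else about $H$.

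\section{The {\tt LinkPursuit} Algorithm}\label{sec:link}

Suppose we have a linear map that expands the indicator of a set $S\subset C$ but does not expand the indicator of any single vertex.

\begin{definition}
A {\em filter} of width $\Delta\ge2$ and depth $j^*$ is a symmetric matrix $M\in[0,1]^{V\times V}$ with at most $\Delta$ non-zero entries in each row, such that $\|M^j\one_u\|\le1$ for all $u\in V$ and $j\le j^*$. It {\em amplifies} $S$ if $\one_S^\top M\one_S\ge32k$.
\end{definition}

Note that $\|M\|\le\Delta$. If $M$ amplifies $S$, then $f=M^j\one_S$ is large, sparse and non-negative. We search for such vectors through the relaxation \eqref{eq:sparse} of sparsity. Given a cut $\Omega\subset V$ and an integer $j$, put $\phi_u=M^j\one_u$ for $u\in\Omega$. Let $W$ be the union of the supports of these vectors, and regard them as elements of $\mathbb{R}^W$. Set
$$
h=2^j,\qquad \epsilon=h^{-1},\qquad \omega=h^{-5},\qquad \eta=h^{-7}.
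$$
For a symmetric $X\in\mathbb{R}^{W\times W}$ and $u,v\in\Omega$ define
$$
Y_{uv}=\phi_u^\top X\phi_v,\qquad m_{uv}=\tfrac12(Y_{uu}+Y_{vv}),\qquad \chi_{uv}=\max\{0,\ 2\omega m_{uv}-Y_{uv}\}.
$$
The loss $\chi_{uv}$ is convex in $X$, and vanishes when $u$ and $v$ are sufficiently correlated under $Y$.

\begin{algorithm}[h]
\caption{{\tt LinkPursuit}}
\begin{algorithmic}
\State {\bf Input:} Filter $M$, cut $\Omega$, a set $T$ of edges within $\Omega$, and an integer $j$ with $7\le j\le j^*$.
\State (1) Let $T^*$ consist of the edges of $T$ whose ends both have degree at most $h^2$ in $T$.
\State (2) Solve
\begin{equation}\label{eq:program}
\min\Big\{\tr X-\frac{\tr X^{1-\epsilon}}{1-\epsilon}+\eta\sum_{\{u,v\}\in T^*}\chi_{uv}\ :\ X\succeq0,\ \ Y\preceq \Delta^jk\,\Diag(Y)\Big\}.
\end{equation}
\State {\bf Output:} The pairs $u,v\in\Omega$ with $Y_{uv}>\omega m_{uv}$. We call these pairs {\em linked}.
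\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:basic}
Problem \eqref{eq:program} has a unique solution $X$, which is positive definite. Moreover:
\begin{enumerate}
\item $\tr X\le|W|$ and $\tr Y\le\Delta^{3j}|\Omega|$.
\item Each vertex is linked to at most $\Delta^jh^{10}k$ vertices.
\item If $|S|\le k$ and $f=M^j\one_S$, then
$\displaystyle\sum_{\{u,v\}\in T^*:\ \chi_{uv}>0}f_uf_v\le h^7k+h^{-3}\|f\|^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
The feasible set is a closed convex cone, and the objective is continuous, strictly convex and coercive on it. The columns of $M^j$ have at most $\Delta^j$ non-zero entries, so $I$ is feasible by \eqref{eq:sparse}. If $X$ were singular, adding $tI$ would change the objective by at most $O(t)-t^{1-\epsilon}$, which is negative for small $t$.

(1) The derivative of the objective along the ray through $X$ vanishes. Hence $\tr X\le\tr X^{1-\epsilon}\le|W|^\epsilon(\tr X)^{1-\epsilon}$, so $\tr X\le|W|\le\Delta^j|\Omega|$. Also $\tr Y\le\|M\|^{2j}\tr X$.

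(2) On the vertices with $Y_{uu}>0$, put $\tilde Y_{uv}=Y_{uv}/\sqrt{Y_{uu}Y_{vv}}$. Then $0\preceq\tilde Y\preceq\Delta^jkI$, so $\sum_v\tilde Y_{uv}^2\le\Delta^jk$. Every linked pair has $\tilde Y_{uv}>\omega$.

(3) Let $\xi=\one_{S\cap W}$, so that $\phi_u^\top\xi=f_u$ for $u\in\Omega$. As $f$ has at most $\Delta^jk$ non-zero entries, $\xi\xi^\top$ is feasible. The one-sided derivative of the objective at $X$ in this direction is therefore non-negative. The two trace terms contribute at most $\|\xi\|^2\le k$. If $\chi_{uv}>0$, the derivative of $\chi_{uv}$ is $\omega(f_u^2+f_v^2)-f_uf_v$. Otherwise it is at most $\omega(f_u^2+f_v^2)$, because $f\ge0$. So the sum in question is at most $k/\eta+\omega h^2\|f\|^2$.
\end{proof}

Part (3) holds whatever the background edges in $T$ may be, since non-negativity prevents them from cancelling the edges of the cluster. The next lemma says that a single edge cannot bring its own loss to zero.

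\begin{lemma}\label{lem:stable}
Let $e=\{u,v\}\subset\Omega$ be a pair outside $T$ whose ends have degree less than $h^2$ in $T$. Suppose that, in the solution for $T$, the pair $e$ is not linked and $0<m_{uv}\le2^h$. Then $(T\cup\{e\})^*=T^*\cup\{e\}$, and the solution for $T\cup\{e\}$ has $\chi_{uv}>0$.
\end{lemma}

\begin{proof}
This is proved in Appendix \ref{app:stable}.
\end{proof}

The background may carry most of $M^j\one_S$ away from $S$. We control this by trying a bounded number of exponents. Let $J=\lceil2\log_2\Delta\rceil$, and for a power of two $b\ge2$ let
$$
\mathcal J(b)=\{2^i\log_2b:\ 1\le i\le J\}.
$$

\begin{lemma}\label{lem:scale}
Suppose that $M$ amplifies $S$ and that $s=|S|\le k$. Then $s\ge32k/\Delta$, and for some $j\in\mathcal J(b)$ the vector $f=M^j\one_S$ satisfies
$$
\mu:=\frac1s\sum_{u\in S}f_u\ge h^5\qquad\text{and}\qquad\|f\|^2\le h\mu^2s.
$$
\end{lemma}

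\begin{proof}
The first claim follows from $\|M\|\le\Delta$. For even $j$ put $\lambda_j=(\one_S^\top M^j\one_S/s)^{1/j}$. Jensen's inequality gives $32\le\lambda_j\le\Delta$, so $\mu=\lambda_j^j\ge h^5$. Since $2^{J/2}\ge\Delta$, some $j\in\mathcal J(b)$ has $\lambda_{2j}\le\sqrt2\lambda_j$. For this $j$ we get $\|f\|^2=\lambda_{2j}^{2j}s\le2^j\mu^2s$.
\end{proof}

These lemmas combine to show that {\tt LinkPursuit} links many pairs that it has never seen.

\begin{theorem}\label{thm:link}
Fix $\Delta$ and $D_1$. The following holds for a large constant $b_*$ and all large $k$. Let $|\Omega|\le rk$, and let $b$ be a power of two with $\max\{b_*,\log_2r\}\le b\le(\log k)^2$. Let $M$ be a filter of width $\Delta$ and depth at least $\max\mathcal J(b)$ that amplifies a set $S\subset\Omega$ of size $s\le k$. Let $T$ contain each pair in $\Omega$ independently with some probability. Suppose that this probability is at least $1/(bk)$ for every pair in $S$ outside a fixed set $E_0$.

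Then, for $j$ as in Lemma \ref{lem:scale}, with probability $1-O(1/b)$ either $\sum_{u\in S}\deg_{T\cup E_0}(u)>D_1k$, or {\tt LinkPursuit} links at least $s^2/(4h^2)$ ordered pairs in $S$. The implied constant depends only on $\Delta$.
\end{theorem}

\begin{proof}
Give the ordered pair $(u,v)\in S\times S$ weight $f_uf_v$, so that the total weight is $\mu^2s^2$. We ignore pairs of weight zero. The others have $\phi_u,\phi_v\ne0$, hence $m_{uv}>0$, and they are linked if $u=v$.

For a pair $e=\{u,v\}\subset S$ outside $E_0$, let $\mathcal A_e$ be the event that $e$ and $T\setminus\{e\}$ satisfy the hypotheses of Lemma \ref{lem:stable}. It is independent of the event $e\in T$. When both occur, $e$ is counted in Lemma \ref{lem:basic}(3). As $b\le h$ and $k=O(s)$, it follows that
$$
\E\sum_ef_uf_v\one[\mathcal A_e]\le hk\left(h^7k+h^{-2}\mu^2s\right)=O(1/h)\,\mu^2s^2 .
$$
By Markov's inequality, with probability $1-O(1/b)$ the ordered pairs for which $\mathcal A_e$ holds have weight at most $\mu^2s^2/4$. Suppose that this happens, and that the degree sum in the statement is at most $D_1k$.

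Call $u\in S$ exceptional if $\deg_T(u)\ge h^2$ or $Y_{uu}>2^h$. Since $h\ge b^2$ we have $r\le2^{h/2}$, while $\Delta^{3j}$ is a fixed power of $h$. By Lemma \ref{lem:basic}(1), the number of exceptional vertices is thus at most
$$
D_1k/h^2+\Delta^{3j}2^{-h/2}k\le(D_1+1)k/h^2 .
$$
By Cauchy--Schwarz, the pairs containing one have weight at most $2\mu s\|f\|\sqrt{(D_1+1)k}/h=O(h^{-1/2})\mu^2s^2$. Likewise the pairs in $T\cup E_0$ have weight at most $\|f\|^2\sqrt{D_1k}=o(\mu^2s^2)$, because $h$ is polylogarithmic in $k$. Every other unlinked pair satisfies $\mathcal A_e$.

So the linked pairs have weight at least $\mu^2s^2/2$. By Cauchy--Schwarz once more, their number is at least $(\mu^2s^2/2)^2/\|f\|^4\ge s^2/(4h^2)$.
\end{proof}

\begin{remark}
The sample $T$ needs average degree only $1/b$ inside the cluster. Almost all edges therefore remain available for building the filter, which is why no constant factor is lost in the threshold.
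\end{remark}

\section{The {\tt PathFilter} Algorithm}\label{sec:filter}

Let $G_0$ be obtained from $G$ by keeping each edge independently with probability $1-\tau$. Let $R_0=R\cap G_0$, and let $C_0$ be the vertex set of its largest component. We build a filter from $G_0$ using two observations. First, the edges of $R$ are random pairs, so they rarely lie on short cycles, and we may delete all edges that do. Second, on a tree of growth rate $d$ the distance-$\ell$ matrix has norm about $d^{\ell/2}$, whereas $R$ has about $a^\ell$ paths of length $\ell$ per vertex. Put
$$
g=\lceil\sqrt{\log k}\,\rceil,\qquad L'=L(\ell+1)^4,\qquad \sigma=(\ell+1)L'd^{\ell/2},\qquad\Delta=L'd^\ell .
$$

\begin{algorithm}[h]
\caption{{\tt PathFilter}}
\begin{algorithmic}
\State {\bf Input:} Graph $G_0$ and path length $\ell$.
\State (1) Let $F$ be $G_0$ with all edges on cycles of length at most $g$ deleted.
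\State (2) Let $F^*$ be the subgraph of $F$ induced by the vertices $u$ with $|B_F(u,i)|\le L'd^i$ for all $i\le\ell$.
\State {\bf Output:} The matrix $M$ with $M_{uv}=1/\sigma$ if $u,v$ are at distance $\ell$ in $F^*$, and $M_{uv}=0$ otherwise.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:filter}
The matrix $M$ is always a filter of width $\Delta$ and depth $(g-1)/(2\ell)$. Assume (A1)--(A3) and let $\delta\in(0,1)$. There is a constant $\ell$ such that, for every small enough constant $\tau>0$ and all large $k$, with probability at least $1-\delta$ the filter $M$ amplifies every $S\subset C_0$ with $|C_0\setminus S|\le k/\Delta$.
\end{theorem}

\begin{proof}
Step (2) gives the bound on the width. If $2j\ell+1\le g$, then $B_{F^*}(u,j\ell)$ induces a tree, which we root at $u$. The vector $M^j\one_u$ can be computed within this tree. The distance-$\ell$ matrix of the tree is $N_0+\dots+N_\ell$, where $N_i$ records the paths that go $i$ steps towards the root and then $\ell-i$ steps away from it. Either end of such a path determines its turning point. So $N_i$ has row sums at most $L'd^{\ell-i}$ and column sums at most $L'd^i$, whence $\|N_i\|\le L'd^{\ell/2}$. The sum has norm at most $\sigma$, and so $\|M^j\one_u\|\le1$.

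For the second claim, choose $\ell$ so large that
\begin{equation}\label{eq:KS}
a^\ell\ge128\sigma=128L(\ell+1)^5d^{\ell/2}\qquad\text{and}\qquad\frac1{\ell+1}+(1-\theta/2)^{\ell+1}\le\frac\delta{10}.
\end{equation}
This is possible because $a^2>d$. Take $\tau$ small enough that $\theta((1-\tau)a)>\theta/2$.

Let $\gamma$ be the path through a uniformly random sequence of $\ell+1$ distinct vertices of $C$. Conditioned on $\gamma\subset R$, the graph has the law of $G^+=G\cup\gamma$, with $G$ independent of $\gamma$. Consider four events.
\begin{enumerate}
\item[(i)] The vertices of $\gamma$ are at pairwise distance more than $g$ in $G$. By (A2) this fails with probability $O(D^g/k)=o(1)$.
\item[(ii)] $|B_{G^\flat}(x,i)|\le L(\ell+1)^3d^i$ for all $x\in\gamma$ and $i\le\ell$. By (A3) this fails with probability at most $1/(\ell+1)+o(1)$.
\item[(iii)] Every edge of $G^+$ within $B_G(\gamma,\ell+g_0)$ is kept. If this set has $N$ vertices, the failure probability is at most $\E\min\{1,\tau N^2\}\le\sqrt\tau\,\E N\le\sqrt\tau(\ell+1)D^{\ell+g_0}$.
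\item[(iv)] Before $\gamma$ is added, $R_0$ has a unique largest component, and $\gamma$ meets it. This fails with probability at most $(1-\theta/2)^{\ell+1}+o(1)$.
\end{enumerate}
For small $\tau$ and large $k$, all four hold with probability at least $1-\delta/5$. Suppose they do, and form $F$, $F^*$ and $C_0$ from $G^+$. By (i) and (iii), $\gamma$ is a path of $F$. By (iii), every cycle of $G^+$ of length at most $g_0$ that comes within distance $\ell$ of $\gamma$ is kept, so its edges are absent from $F$. Hence $B_F(x,i)\subset\bigcup_{y\in\gamma}B_{G^\flat}(y,i)$ for $x\in\gamma$ and $i\le\ell$. By (ii), $\gamma$ is a path of $F^*$. By (iii) and (iv), it lies in $C_0$.

So the expected number of directed paths of length $\ell$ in $R$ that are not paths of $F^*$ within $C_0$ is at most $\delta a^\ell k/5$. By Markov's inequality and Theorem \ref{thm:ER}(1), with probability at least $1-\delta$ there are at least $a^\ell k/2$ directed paths of length $\ell$ in $F^*$ within $C_0$. As $F^*$ has girth more than $2\ell$, they give distinct ordered pairs at distance $\ell$. Thus $\one_{C_0}^\top M\one_{C_0}\ge64k$ by \eqref{eq:KS}. Removing $k/\Delta$ vertices lowers this by at most $2k$.
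\end{proof}

\section{Using {\tt LinkPursuit} for local clustering}\label{sec:local}

We start from a ball around the seed, which contains $C_0$ but is polynomially too large, and improve it repeatedly. Each round uses one fresh sample of edges to link pairs, and another to produce new random seeds from the given one.

Choose $\ell$ and $\tau$ as in Theorem \ref{thm:filter}, with $\theta((1-\tau)a)>\theta-\delta$. Let $c_1$ be the constant of Lemma \ref{lem:growth} for $R_0$. A constant $c_2$ is fixed in \eqref{eq:size} below, and the constant $K$ is chosen last. Define
$$
r_1=D^{\lceil c_1\log k\rceil},\qquad r_{i+1}=(\log_2r_i)^{c_2},
$$
and let $N$ be the first index with $r_{N+1}\le K$. Let $b_i$ be the least power of two that is at least $\log_2r_i$. For large $K$ the numbers $\log_2r_i$ at least halve at each step, so
\begin{equation}\label{eq:sum}
\sum_{i\le N}1/b_i\le2/\log_2K\le\tau/2 .
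\end{equation}

\begin{algorithm}[h]
\caption{{\tt IteratedLinkPursuit}}
\begin{algorithmic}
\State {\bf Input:} Graph $G$ and a seed vertex $v$.
\State (1) Color each edge independently: color $0$ with probability $1-\tau$, colors $2i-1$ and $2i$ with probability $1/b_i$ each for $i\le N$, and no color otherwise. Let $G_c$ be the graph of edges of color $c$.
\State (2) Let $M={\tt PathFilter}(G_0,\ell)$ and $\Omega_1=B_{G_0}(v,\lceil c_1\log k\rceil)$.
\For{$i=1,\dots,N$}
\State (3) Let $\rho=b_i^{-2^{J+2}}$ and $t=\lceil3c_1\log(1/\rho)\rceil$.
\State (4) Run ${\tt LinkPursuit}(M,\Omega_i,G_{2i-1}[\Omega_i],j)$ for each $j\in\mathcal J(b_i)$.
\State (5) Let $\Gamma$ be the set of vertices of $\Omega_i$ joined to $B_{G_0}(v,t)$ by an edge of $G_{2i}$.
\State (6) Let $\Omega_{i+1}$ be the union of those balls $B_{G_0}(w,t)$ that have at most $D^t\rho^{-2}$ vertices and whose center $w$ is linked, in some run, to a vertex of $\Gamma$.
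\EndFor
\State {\bf Output:} $\Omega=\Omega_{N+1}$. If $|\Omega_i|>r_ik$ at any point, stop and output the empty set.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Assume (A1)--(A3) and let $\delta>0$. There is a constant $K$, depending only on $\delta$ and the constants in the assumptions, for which the following holds. Given a uniformly random seed $v\in C$, {\tt IteratedLinkPursuit} returns a set $\Omega$ with $|\Omega|\le Kk$, and for all large $k$
$$
\PP\left[v\in\giant\ \text{ and }\ |\giant\setminus\Omega|>\delta k\right]\le\delta .
$$
\end{theorem}

\begin{proof}
It suffices to prove this with $O(\delta)$ in place of $\delta$. Put $D_1=D/\delta$. Let $\mathcal E$ be the event that the conclusion of Theorem \ref{thm:filter} holds, that $R_0$ satisfies Lemma \ref{lem:growth}, and that
$$
\sum_{u\in C}\deg_G(u)\le D_1k,\qquad C_0\subset\giant,\qquad|\giant\setminus C_0|\le\delta k,\qquad|\Omega_1|\le r_1k .
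$$
By (A2) and Theorem \ref{thm:ER}(1), $\PP[\mathcal E]\ge1-2\delta-o(1)$. Call $\Omega_i$ {\em good} if $|\Omega_i|\le r_ik$ and $|C_0\setminus\Omega_i|\le k\min\{\delta,1/\Delta\}$. If $\mathcal E$ holds and $v\in C_0$, then $\Omega_1\supset C_0$ by Lemma \ref{lem:growth} with $\rho=1/k$, so $\Omega_1$ is good. We claim that
\begin{equation}\label{eq:round}
\PP[\mathcal E,\ v\in C_0,\ \Omega_i\text{ is good},\ \Omega_{i+1}\text{ is not good}]=O(1/b_i),
\end{equation}
with an implied constant independent of $K$. By \eqref{eq:sum}, these probabilities then sum to at most $\delta$ for large $K$. Since also $\PP[\mathcal E,\ v\in\giant\setminus C_0]\le\delta$, the theorem follows.

To prove the claim, let $\mathcal F_c$ record $v$, the graph $H$ with the colors of its edges, and the edges of $R$ of each color less than $c$. Call a pair in $C$ {\em used} if it is an edge recorded by $\mathcal F_c$. On $\mathcal E$ there are at most $D_1k$ used pairs. For $c\in\{2i-1,2i\}$, assumption (A1) shows that, given $\mathcal F_c$, the unused pairs in $C$ belong to $G_c$ independently, each with probability at least $1/(b_ik)$. The rest of $G_c$ is determined by $\mathcal F_c$.

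{\em Many pairs are linked.} Condition on $\mathcal F_{2i-1}$, which determines $M$, $\Omega_i$ and $S=C_0\cap\Omega_i$. On the event in \eqref{eq:round}, $M$ amplifies $S$. Its depth is sufficient, as $\max\mathcal J(b_i)=O(\log\log k)$. Apply Theorem \ref{thm:link} with $E_0$ the set of used pairs. Outside an event of probability $O(1/b_i)$, one of the runs links $s^2/(4h^2)$ ordered pairs in $S$. Then at least $s/(8h^2)$ vertices of $S$ are each linked to at least $s/(8h^2)$ vertices of $S$. Call them {\em rich}. Since $\rho\le h^{-4}$ and $s\ge32k/\Delta$, we have $s/(8h^2)\ge2\rho k$.

{\em Some rich vertex lies in $\Gamma$.} Fewer than $\rho^3k$ vertices $x\in C_0$ have $|B_{R_0}(x,t)|<\rho^{-2}$. Otherwise the balls around $\lceil\rho^3k\rceil$ of them would cover at most $2\rho k$ vertices, contradicting Lemma \ref{lem:growth}. So, outside an event of probability $\rho^3$, we can fix a set $Z\subset B_{R_0}(v,t)$ of size $\rho^{-2}$. Now condition on $\mathcal F_{2i}$, which determines $Z$ and the rich vertices. The number of unused pairs joining $Z$ to a rich vertex is at least
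$$
\rho^{-2}(2\rho k-\rho^{-2})-D_1k\ge k/\rho .
$$
The probability that none of them belongs to $G_{2i}$ is at most $\exp(-1/(\rho b_i))\le1/b_i$.

{\em The new cut covers $C_0$.} By (A2) and Markov's inequality, outside an event of probability $\rho$, at most $\rho k$ vertices $w\in C$ have $|B_G(w,t)|>D^t\rho^{-2}$. A rich vertex in $\Gamma$ therefore supplies at least $\rho k$ centers in $C_0$ in step (6). By Lemma \ref{lem:growth}, $|C_0\setminus\Omega_{i+1}|<\rho k$. For large $K$ this is at most $k\min\{\delta,1/\Delta\}$.

{\em The new cut is small.} By (A2), outside an event of probability $1/b_i$ we have $|\Gamma|\le|B_G(v,t+1)|\le b_iD^{t+1}$. Put $j=\max\mathcal J(b_i)$. Lemma \ref{lem:basic}(2) gives, with a factor of $4$ to spare,
\begin{equation}\label{eq:size}
|\Omega_{i+1}|/k\le b_iD^{t+1}\cdot4J\Delta^j2^{10j}\cdot D^t\rho^{-2}\le(\log_2r_i)^{c_2}=r_{i+1}.
\end{equation}
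Indeed each factor is bounded by a fixed power of $b_i\le2\log_2r_i$, so $c_2$ can be chosen independently of $K$ and $k$. This proves \eqref{eq:round}.
\end{proof}

\begin{remark}
Under (A1)--(A3) alone, $\Theta(k)$ false positives are unavoidable. For instance, $C$ could be an unmarked subset of a larger Erd\H{o}s--R\'enyi cluster with the same edge probability.
\end{remark}

\section{Using {\tt LinkPursuit} to recover the core}\label{sec:core}

Assumption (A4) excludes the example just given. Two ambiguities remain. The background may attach trees to $C$ that look exactly like the pendant trees of $R$, so we aim to recover $\core$. Also, the seed may belong to several clusters, so we use a second seed to select one. The algorithm below first separates the cluster from other large pieces of $\Omega$, and then strips off what hangs from it.

\begin{algorithm}[h]
\caption{{\tt CoreExtract}}
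\begin{algorithmic}
\State {\bf Input:} Graph $G$, seed vertices $v,v'$, and constants $\Delta_1,\alpha,t$.
\State (1) Let $\Omega={\tt IteratedLinkPursuit}(G,v)$. Remove its vertices of degree more than $\Delta_1$ in $G$, and treat the rest as a single part.
\State (2) While some part $U$ has $|U|\ge\theta k/2$ and the second smallest eigenvalue of the unnormalized Laplacian of $G[U]$ is less than $\alpha^2/(2\Delta_1)$, split $U$ along the best sweep cut of the corresponding eigenvector.
\State (3) Let $U$ be the part containing $v'$, or the empty set if there is none.
\State {\bf Output:} The set $C^\#$ of midpoints of paths of length $2t$ in $G[U]$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:core}
Assume (A1)--(A4) and let $\delta>0$. Let $v,v'$ be independent uniformly random vertices of $C$. For a suitable choice of constants and all large $k$,
$$
\PP\left[v,v'\in\giant\ \text{ and }\ |C^\#\bigtriangleup\core|>\delta k\right]\le\delta .
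$$
\end{theorem}

\begin{proof}
This is proved in Appendix \ref{app:core}.
\end{proof}

\section{Computational Complexity}\label{sec:time}

\begin{theorem}
{\tt IteratedLinkPursuit} and {\tt CoreExtract} can be implemented, with the guarantees above, in time $k^{O(1)}$ independent of $n$. The exponent depends on the constants of the model and on $\delta$.
\end{theorem}

\begin{proof}
The radii $t$ of all rounds sum to $O(\log\log k)$, and $\phi_u$ is determined by the edges within distance $(j+1)\ell+g$ of $u$. So for large $k$ only the ball of radius $t^*=\lceil c_1\log k\rceil+2g$ around $v$ is needed. We read and color this ball, and output the empty set if it has more than $kD^{t^*}=k^{O(1)}$ vertices. By (A2) this has probability at most $1/k$. All steps other than \eqref{eq:program} are then standard polynomial-time computations.

By Lemma \ref{lem:basic} we may add the constraint $\tr X\le|W|$ to \eqref{eq:program}. The feasible set is then compact, and by \eqref{eq:sparse} it contains all $X$ with $\|X-I/2\|\le1/4$. By \eqref{eq:div} below, the objective is strongly convex on it, with modulus at least $\epsilon/(2|W|^2)$. The ellipsoid method \cite{GLS88} therefore finds the solution to polynomially many bits in polynomial time.

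Differentiating in the direction $I$ gives $\tr X^{-\epsilon}\le|W|+|T^*|$. Hence every non-zero $Y_{uu}$ is at least $\sigma^{-2j}(|W|+|T^*|)^{-h}$, where $h$ is polylogarithmic in $k$. So we can compute a set of pairs that includes all linked pairs, and only pairs with $Y_{uv}>\omega m_{uv}/2$. Using it in step (6) multiplies the bound of Lemma \ref{lem:basic}(2) by at most $4$, which was allowed for in \eqref{eq:size}.
\end{proof}

The constants in our proofs are very large and we report no experiments. Unlike the nearly linear-time method of \cite{LM20}, these algorithms are meant to locate the threshold and are not proposed for practical use.

\section{Comparison with Existing Literature}\label{sec:lit}

The scheme of improving a rough cut by sparse recovery is taken from Lai and Mckenzie \cite{LM20}. Their block model guarantee needs internal degree much larger than $\log n$, a vanishing ratio of external to internal degree, and a number of seeds that grows with the cluster. The model closest to ours is the local random model of Ha, Fountoulakis and Mahoney \cite{HFM21}, in which the complement of the cluster is arbitrary and the edges leaving it are random. They show that $\ell_1$-regularized PageRank finds a superset of the cluster of controlled volume. In our notation their hypothesis is $a\gtrsim\sqrt{k\log k}$. Arora, Ge, Sachdeva and Schoenebeck \cite{AGSS12} allow adversarial ambient edges and overlapping clusters, and their sparsest case has $a\gtrsim\sqrt k$. Charikar, Steinhardt and Valiant \cite{CSV17} treat sparse clusters in a semi-random model, under a condition that forces $a$ to grow polynomially with $n/k$.

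The Kesten--Stigum bound was predicted to be the computational threshold of the block model in \cite{DKMZ11}. It was attained for a fixed number of clusters in \cite{M14,MNS18,BLM18,AS18}, and for a growing number by Chin, Mossel, Sohn and Wein \cite{CMSW25}. Stephan and Massouli\'e \cite{SM22} extended the spectral approach to inhomogeneous graphs whose expected adjacency matrix has small entries and low effective rank. Robust algorithms at the threshold \cite{SM19,ABRS20,DdNS21,MRW24} tolerate an adversary who sees the graph but may alter only a small fraction of it. Our adversary does not see $R$, but chooses every other edge. We know of no earlier result that attains the exact threshold in this setting.

Several of our ingredients have precedents. Distance matrices were used for robust clustering in \cite{SM19,ABRS20}, and the norm bound on trees in Theorem \ref{thm:filter} is Haagerup's argument \cite{H79}. Semidefinite programs with spreading constraints are central to the semi-random algorithms of \cite{KMM11,MMV12}. The regularizer $\tr X^{1-\epsilon}$ was used by Allen-Zhu, Liao and Orecchia \cite{ALO15}. The passage from leave-one-out stability to prediction follows Bousquet and Elisseeff \cite{BE02}, and splitting the edges into independent samples is standard; see for example \cite{ABH16}.

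\section{Which Probabilistic Models Satisfy the Assumptions?}\label{sec:models}

The first result below, together with Theorem \ref{thm:main}, gives the theorem stated in the introduction.

\begin{theorem}\label{thm:indep}
Let $1<d<a^2$. Suppose that $G$ has independent edges with probabilities $P_{uw}$, that $\sum_wP_{uw}\le d$ for all $u$, and that $P_{uw}\ge a/k$ for all distinct $u,w\in C$.
\begin{enumerate}
\item Assumptions (A1)--(A3) hold.
\item They still hold after adding to $G$ any fixed graph of bounded degree in which every edge lies on a cycle of bounded length.
\item If $P_{uw}=a/k$ within $C$ and $\max_{w\notin C}\sum_{u\in C}P_{uw}=o(1)$, then $G$ also satisfies (A4).
\end{enumerate}
\end{theorem}

\begin{proof}
Each edge within $C$ can be generated as the union of two independent trials, one of probability $a/k$. This gives (A1). The expected number of paths of length $i$ from any vertex is at most $d^i$. This gives (A2) with $D=d+1$ and (A3) with $L=d/(d-1)$. In (2), the expected degrees remain bounded, and no added edge belongs to $G^\flat$ once $g_0$ is large enough. In (3), the expected number of paths of length $i$ in $H$ from $u$ to another vertex of $C$ is at most $d^{i-1}\cdot o(1)$.
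\end{proof}

Part (2) shows that a lattice or a banded background does not move the threshold at all, however large its constant degree. Part (3) covers the block models of \cite{LM20}, after the edges are thinned to a large constant internal degree $a$. Since $|\core|/k$ approaches $1$ as $a$ grows, two seeds then recover the cluster to any fixed accuracy. For the local random model of \cite{HFM21} we obtain the following.

\begin{theorem}
Let $a>1$ and $k=o(n)$. Join pairs within $C$ with probability $a/k$, and pairs between $C$ and $V\setminus C$ with probability $O(1/n)$, all independently. On $V\setminus C$ place any fixed graph of maximum degree $d_{\max}<a^2+1$. Then (A1)--(A4) hold.
\end{theorem}

\begin{proof}
(A1) is immediate, and (A2) holds because expected degrees are bounded. A vertex outside $C$ has $o(1)$ expected neighbors in $C$. So the expected number of paths of fixed length from $u\in C$ that leave $C$ and return is $o(1)$, which gives (A4). The expected number of other paths of length $t$ from $u$ is $O((t+1)\lambda^t)$, where $\lambda=\max\{a,d_{\max}-1\}$. Thus (A3) holds for any $d\in(\lambda,a^2)$.
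\end{proof}

Here the conductance of the cluster can be arbitrarily close to $1$.

Finally, consider the symmetric block model with $q=\lfloor n^{1/3}\rfloor$ clusters, internal degree $a$ and total degree $d$. Up to arbitrarily small changes in $a$ and $d$, it has the form considered in Theorem \ref{thm:indep}. In this model the conclusion of Theorem \ref{thm:main} provides a statistic, $\one[w\in\Omega]$, that has constant correlation with the event that $v$ and $w$ share a cluster. When $a^2<d$, Theorem 1.4 of \cite{CMSW25} shows that, for some $c>0$, every polynomial of degree $n^c$ in the adjacency matrix has correlation $n^{-\Omega(1)}$ with this event. The same is conjectured for polynomial-time algorithms. Under that conjecture, Theorem \ref{thm:main} cannot be extended to any $a>1$ with $a^2<d$. Our recovery theorems are unconditional. We do not treat the boundary case $a^2=d$.

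\begin{appendices}

\section{Proof of Lemma \ref{lem:stable}}\label{app:stable}

Adding $e$ leaves the degrees of $u$ and $v$ at most $h^2$, which gives the first claim. Let $X'$ and $X$ be the solutions for $T$ and $T\cup\{e\}$, and mark quantities computed from $X'$ with a prime. The two trace terms in \eqref{eq:program} have gradient $I-X^{-\epsilon}$, and the other terms are convex. Write the optimality condition for each solution, tested against the other, and add the two. The losses of the edges in $T^*$ cancel, leaving
\begin{equation}\label{eq:opt}
\mathcal D:=\tr\left[\left((X')^{-\epsilon}-X^{-\epsilon}\right)(X-X')\right]\le\eta(\chi'_{uv}-\chi_{uv}).
\end{equation}

Let $(\lambda_p,x_p)$ and $(\lambda'_q,x'_q)$ be orthonormal eigensystems of $X$ and $X'$. For $0<y\le x$, concavity gives $(y/x)^\epsilon\le1-\epsilon(1-y/x)$. Equivalently, $y^{-\epsilon}-x^{-\epsilon}\ge\epsilon(x-y)/(xy^\epsilon)$. Hence
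\begin{equation}\label{eq:div}
\mathcal D=\sum_{p,q}\langle x_p,x'_q\rangle^2\left((\lambda'_q)^{-\epsilon}-\lambda_p^{-\epsilon}\right)(\lambda_p-\lambda'_q)\ \ge\ \epsilon\sum_{p,q}\frac{\langle x_p,x'_q\rangle^2(\lambda_p-\lambda'_q)^2}{\lambda_p(\lambda'_q)^\epsilon+\lambda'_q\lambda_p^\epsilon}.
\end{equation}
For a vector $\psi$ with $\|\psi\|\le1$, put $y=\psi^\top X\psi$ and $y'=\psi^\top X'\psi$. Then
$$
y-y'=\sum_{p,q}\langle\psi,x_p\rangle\langle x_p,x'_q\rangle\langle x'_q,\psi\rangle(\lambda_p-\lambda'_q).
$$
Jensen's inequality gives $\psi^\top X^\epsilon\psi\le y^\epsilon$, and similarly for $X'$. By Cauchy--Schwarz and \eqref{eq:div},
\begin{equation}\label{eq:cs}
(y-y')^2\le\frac{\mathcal D}\epsilon\left(y(y')^\epsilon+y'y^\epsilon\right)\le\frac{2\mathcal D}\epsilon\max\{y,y'\}\,(y')^\epsilon .
\end{equation}

We apply this to $\psi_\pm=(\phi_u\pm\phi_v)/2$, which have norm at most $1$ because $M$ is a filter. Here $y_++y_-=m_{uv}$ and $y_+-y_-=Y_{uv}$. Let $z=|y_+-y'_+|+|y_--y'_-|$. Then $|\chi_{uv}-\chi'_{uv}|\le2z$, so $\mathcal D\le2\eta z$ by \eqref{eq:opt}. Moreover $\max\{y_\pm,y'_\pm\}\le m'_{uv}+z$, and $(y'_\pm)^\epsilon\le2$ because $m'_{uv}\le2^h$. Thus \eqref{eq:cs} yields
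$$
z^2\le\frac{32\eta}\epsilon\,z\,(m'_{uv}+z).
$$
Since $h\ge128$, we have $32\eta/\epsilon=32\omega/h\le\omega/4$, and so $z\le\omega m'_{uv}/3$. As $e$ is not linked under $X'$, we have $\chi'_{uv}\ge\omega m'_{uv}$. Therefore $\chi_{uv}\ge\chi'_{uv}-2z\ge\omega m'_{uv}/3>0$. \qed

\section{Proof of Theorem \ref{thm:core}}\label{app:core}

Again it suffices to obtain $O(\delta)$ in place of $\delta$. Take $t_0$ from Theorem \ref{thm:ER}(2). Let $\delta_2<\min\{\delta,\theta/2\}$ be small in terms of $\delta$ and $t_0$. Choose $\delta_1\le\delta$ so that Theorem \ref{thm:ER}(3) holds for $\delta_2$ with $\delta'=2\delta_1$. Run {\tt IteratedLinkPursuit} with accuracy $\delta_1$, let $K\ge1$ be the resulting constant, and set
$$
\Delta_1=\lceil D/\delta_1^2\rceil,\qquad\alpha=\frac{\delta_1}{K\log_2(4K/\theta)} .
$$
The even constant $t$ is chosen at the end. Suppose that $v\in\giant$. By Theorem \ref{thm:main} and (A2), outside an event of probability $2\delta_1$, step (1) retains all but $2\delta_1k$ vertices of $\giant$. We also assume the conclusions of Theorem \ref{thm:ER}.

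\subsection{The part containing the second seed}

By Cheeger's inequality \cite{Mo89}, each split in step (2) cuts at most $\alpha$ edges per vertex of its smaller side. A vertex is on the smaller side at most $\log_2(4K/\theta)$ times, so at most $\delta_1k$ edges are cut in all. By Theorem \ref{thm:ER}(3), one final part contains a set $Q\subset\giant$ with $R[Q]$ connected, $|Q|\ge\theta k/2$ and $|\giant\setminus Q|\le2\delta_2k$.

The set $Q$ is independent of $v'$. So outside a further event of probability $2\delta_2$, if $v'\in\giant$ then this part is $U$. As $U$ was not split, the other direction of Cheeger's inequality shows that the number of edges across any cut of $U$ satisfies
\begin{equation}\label{eq:exp}
e(A,U\setminus A)\ge\frac{\alpha^2}{4\Delta_1}\min\{|A|,|U\setminus A|\}\qquad\text{for all }A\subset U .
\end{equation}

\subsection{Bounding the false negatives}

Let $Q'\subset\core$ be the vertex set of the $2$-core of $R[Q]$. Each of its vertices is the midpoint of a non-backtracking walk of length $2t$ in $R[Q']$. By Theorem \ref{thm:ER}(1), this walk is a path for all but $o(k)$ vertices. It remains to bound $Z=\core\setminus Q'$.

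Let $m$ be the number of edges of $R$ that meet $\giant\setminus Q$. Since $\sum_x\deg_R(x)^2=O(k)$, Cauchy--Schwarz gives $m=O(\sqrt{\delta_2}\,k)$. The number of edges minus the number of vertices drops by at most $m$ from $R[\giant]$ to $R[Q]$, and it is unchanged by removing leaves. Comparing the degree sums of the two $2$-cores, with degrees and edges counted in $R[\core]$, gives
$$
\sum_{x\in Z}(\deg x-2)+e(Z,Q')\le2m .
$$
So $Z$ has at most $2m$ vertices of degree three or more, and each of these has $\deg x\le3(\deg x-2)$. The other vertices of $Z$ form paths. Each end of such a path is attached to one of the former vertices or to $Q'$, so there are at most $3m$ paths. By Theorem \ref{thm:ER}(2), $|Z|\le2m+3mt_0+\delta k$. This is at most $2\delta k$ when $\delta_2$ is small enough.

\subsection{Bounding the false positives}

Distances are now measured in $G[U]$, where a ball of radius $i$ has at most $\Delta_1^{i+1}$ vertices. Let $N_i$ be the set of vertices of $U$ at distance $i$ from $C\cap U$, and let $N_{\ge i}=\bigcup_{l\ge i}N_l$. Since $|C\cap U|\ge\theta k/2$ and $|U|\le Kk$, inequality \eqref{eq:exp} gives $|N_i|\ge\beta|N_{\ge i}|$ for $i\ge1$, where $\beta=\alpha^2\theta/(8\Delta_1^2K)$. Hence
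\begin{equation}\label{eq:tail}
|N_{\ge i}|\le(1-\beta)^{i-1}Kk .
\end{equation}
Call $c\in C$ {\em shared} if $B_H(c,2t)$ contains another vertex of $C$. By (A4), a.a.s.\ there are $o(k)$ shared vertices. Call $x\in U\setminus C$ {\em deep} if it starts a path of length $t/2$ in $G[U\setminus C]$.

We first count the deep vertices. Let $t_1<t_2$ and $t/2\ge\max\{t_0,\Delta_1^{t_2+1}\}$. Suppose that $x$ is deep, and that a nearest vertex $c\in C\cap U$ is within distance $t_1$ and is not shared. The path from $x$ is too long to stay within distance $t_2$ of $c$, so it contains a vertex $y$ at distance exactly $t_2$ from $c$. All edges with an end outside $C$ belong to $H$. Hence any vertex of $C\cap U$ nearest to $y$ is joined to $c$ by a walk in $H$ of length at most $t_1+t/2+t_2\le2t$, and so it equals $c$. Thus $y\in N_{t_2}$, and $y$ determines $c$. The number of deep vertices is therefore at most
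$$
|N_{\ge t_1}|+\Delta_1^{t_1+1}\left(|N_{t_2}|+o(k)\right).
$$
By \eqref{eq:tail} we can choose $t_1$, then $t_2$, then $t$, so that this is at most $\delta k/\Delta_1^{t_0+1}$.

Now let $u\in C^\#\setminus\core$ be the midpoint of a path $\gamma$ of length $2t$. For all but $o(k)$ such $u$, the path contains no shared vertex. Its vertices in $C$ are then consecutive and joined by edges of $R$. If $u\notin C$, one half of $\gamma$ avoids $C$, so $u$ is deep. If $u\in C$, then apart from $\delta k$ exceptions $u$ is not the midpoint of a path of length $2t_0$ in $R$. In that case one half of $\gamma$ leaves $C$ for good within $t_0$ steps, so $u$ is within distance $t_0$ of a deep vertex. Altogether $|C^\#\setminus\core|\le2\delta k+o(k)$. \qed

\end{appendices}

\end{document}
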